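# Convergent Nonconvex Splitting Methods Are Generalized Proximal Averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging the proximal maps of the summands gives an algorithm whose bounded iterates converge on every sum of Lipschitz definable functions. Its limit, however, is critical only for a biased surrogate. For convex summands, dual variables remove the bias and momentum increases the speed. We determine how much of this survives without convexity. We consider every method that combines proximal evaluations at a fixed parameter through fixed linear coefficients, with any finite memory and any number and order of evaluations. We prove that if such a method is consistent and its bounded runs always converge, then its nondegenerate fixed points are critical points of a *generalized proximal average*, specified by a self-adjoint coupling matrix. We identify the matrices that occur, exactly for parallel methods and up to a boundary case in general. Consequently, no such method is exact even on convex problems, bias and speed obey a sharp trade-off, and the ordinary proximal average is the tightest surrogate available to a parallel method.

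## 1 Introduction

Nonconvex regularizers and robust losses are often sums of simple terms that share their variables. Each term has a cheap proximal map, while the sum does not. Building on the convex theory [2, 3], Yu, Zheng, Marchetti-Bowick and Xing [1] proposed to average the individual maps. They identified the surrogate that is then being minimized, the nonconvex *proximal average* (see also [4]), and proved that bounded iterates converge for all Lipschitz definable summands. The price is a bias proportional to the step size.

The average enters [1] as a convenient linearization. It is therefore natural to ask whether a better way of combining the same proximal maps could keep the convergence guarantee and avoid the bias. Existing results do not decide this: a). Douglas–Rachford splitting and ADMM have nonconvex guarantees when one term is smooth [5, 6], and Douglas–Rachford can cycle otherwise [7], but these results concern individual algorithms; b). Smoothness has recently been removed for Clarke regular terms [8], with vanishing steps and a conclusion about accumulation points; c). The classification theorems for splitting methods [9–11] concern monotone operators and take exactness as an axiom.

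We reverse the last point of view. We take the convergence guarantee of [1] as the axiom and derive what the method must be computing. Our contributions are:

- Proving that convergence forces a variational principle. No energy, symmetry or Lyapunov function is assumed, yet every consistent convergent method has a generalized proximal average as its surrogate.
- Constructing a convergent method for every surrogate allowed by the necessary conditions, apart from one boundary case.
- Showing that exactness on convex problems is incompatible with convergence on nonconvex ones, whatever the memory and the number of evaluations.
- Finding the sharp trade-off between bias and speed. Over-relaxed averaging approaches the optimal constant among parallel methods. For $K$ equally weighted summands, no method improves on that constant by more than the factor $K/(K-1)$.

Several ideas come from earlier work. The axiomatic approach to splitting is due to Ryu [9], and the state-space model is standard [13, 14]. Baillon, Combettes and Cominetti [12] showed that the cycles of periodic projections onto three or more convex sets have no variational description. Rotating counterexamples and lifts to higher dimensions appear in [15, 16]. Our sufficiency proof combines the Kurdyka–Łojasiewicz argument of [18] with an energy familiar from symmetric threshold networks [17]. The main new content is necessity.

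Section 2 describes the class of methods. Section 3 develops the technical results, which lead to the main theorems in Section 4. Section 5 applies them to familiar algorithms, and Section 6 concludes. Proofs are in the supplement.

## 2 Problem Formulation

Fix $K\ge2$, a parameter $\mu>0$, and weights $\alpha_k>0$ with $\sum_k\alpha_k=1$. The problem is

$$\min_{x\in\mathbb R^p}\ \bar f(x),\qquad \bar f=\sum_{k=1}^K\alpha_kf_k. \tag{1}$$

The formulation in [1] also has a smooth loss. A method for that formulation must handle the zero loss, so our necessary conditions apply to it as well.

**Assumption 1** *Each $f_k$ is $M_k$-Lipschitz, and all $f_k$ are definable in a common o-minimal structure (for instance, semi-algebraic).*

We call such problems *admissible*. The summands are accessed through their proximal maps

$$\mathsf P^\mu_f(w)=\operatorname{argmin}_z\ f(z)+\tfrac1{2\mu}\|z-w\|^2 .$$

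A separate parameter $\mu_k$ for each summand can be absorbed by rescaling $f_k$ and $\alpha_k$. Below, real matrices act on tuples of vectors in $\mathbb R^p$ by forming linear combinations, and $\mathbf 1$ is the all-ones vector.

**Definition 1 (Splitting method)** *A splitting method with $n$ calls consists of labels $\kappa(1),\dots,\kappa(n)\in\{1,\dots,K\}$ and real matrices $A,B,C,D$, where $D$ is $n\times n$ and strictly lower triangular. A run is a sequence of states $s_t$, queries $w_t$ and outputs $z_t$ such that*

$$w_t=Cs_t+Dz_t,\qquad s_{t+1}=As_t+Bz_t, \tag{2}$$

$$z_{t,j}\in\mathsf P^\mu_{f_{\kappa(j)}}(w_{t,j}),\qquad j=1,\dots,n. \tag{3}$$

*The method is parallel if $D=0$, and frugal if each summand is called once.*

We always factor out state directions that never affect a query, so that

$$\textstyle\bigcap_{t\ge0}\ker(CA^t)=\{0\}. \tag{4}$$

The definition allows dual variables, momentum, relaxation and inner loops of fixed length. It also allows periodic coefficients, by treating one period as one iteration.

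**Definition 2** *A method is* consistent with step $h>0$ *if, for $p=1$ and $f_k(x)=g_kx$, every run satisfies*

$$z_{t+1,j}-z_{t,j}\to-h\textstyle\sum_k\alpha_kg_k\quad\text{for all }j,$$

*and $z_{t,i}-z_{t,j}\to0$ for all $i,j$ when $g=0$. It is* convergent *if, for every $p$ and every admissible problem, the queries converge along every run in which they are bounded.*

Consistency says that on linear problems the method eventually moves like gradient descent on $\bar f$, and $h$ measures its speed. Convergence is the type of guarantee given in [1, Theorem 1]. It asks nothing about the limit.

A *fixed point* is a constant run. It is *nondegenerate* if, for any two calls $i,j$ to the same summand $f$, the inclusion $z_i\in\mathsf P^\mu_f(w_j)$ implies $(w_i,z_i)=(w_j,z_j)$. This always holds for frugal methods. It also holds when the summands are differentiable and the proximal maps are single-valued at the queries.

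**Definition 3 (Generalized proximal average)** *A* coupling *consists of a finite set $\mathcal A$, labels $\kappa(c)$, weights $a_c>0$ with $\sum_{\kappa(c)=k}a_c=\alpha_k$, and a matrix $W\in\mathbb R^{\mathcal A\times\mathcal A}$. With respect to $\langle z,z'\rangle_a=\sum_ca_c\langle z_c,z'_c\rangle$, we require that*

$$W\text{ is self-adjoint},\quad I-W\succeq0,\quad \ker(I-W)=\mathbb R\mathbf 1,\quad W_{cc}\ge0\ \text{ for all }c .$$

*Its energy and its generalized proximal average are*

$$\Psi_W(z)=\sum_ca_cf_{\kappa(c)}(z_c)+\frac1{2\mu}\langle z,(I-W)z\rangle_a,\qquad \Phi_W(x)=\min\Big\{\Psi_W(z):\sum_ca_cz_c=x\Big\}.$$

Taking $z=\mathbf 1x$ shows that $\Phi_W\le\bar f$. By Fermat's rule, every solution of

$$z_c\in\mathsf P^\mu_{f_{\kappa(c)}}\big((Wz)_c\big),\qquad c\in\mathcal A, \tag{5}$$

is a critical point of $\Psi_W$.

**Example 1 (Proximal average)** *Take one index per summand and $W=\mathbf 1\alpha^\top$, and write $\Phi_{\rm PA}$ for $\Phi_W$. For $x=\sum_k\alpha_kz_k$ we have*

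$$\textstyle\sum_k\alpha_k\|z_k-w\|^2=\sum_k\alpha_k\|z_k-x\|^2+\|x-w\|^2 .$$

*Hence the Moreau envelope of $\Phi_{\rm PA}$ is the weighted average of the envelopes of the $f_k$. Thus $\Phi_{\rm PA}$ is a proximal average in the sense of [1, Definition 1].*

The following method solves (5). If $W\succeq0$, put $E=W$ and $W_-=W_+=0$, which makes it parallel. Otherwise let $E$, $W_-$ and $W_+$ be the diagonal, strictly lower and strictly upper parts of $W$.

**Algorithm 1** Coupled averaging.

1. Choose $u_0$, $z_{-1}$ and $\lambda\in(0,2)$. For $t=0,1,\dots$ repeat steps 2 and 3.
2. For each $c\in\mathcal A$ in order, set $w_{t,c}=(Eu_t+W_-z_t+W_+z_{t-1})_c$ and pick $z_{t,c}\in\mathsf P^\mu_{f_{\kappa(c)}}(w_{t,c})$.
3. Set $u_{t+1}=u_t+\lambda(z_t-u_t)$.

With $W=\mathbf 1\alpha^\top$ and $\lambda=1$, this is the averaging iteration of [1] with zero loss.

## 3 Technical Results

Throughout this section the method is consistent and convergent, and we write

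$$\eta=h/\mu,\qquad y=w-z .$$

A *trajectory* is a solution of the linear equations (2), whether or not (3) holds. A *mode with rate* $\zeta$ is a complex trajectory $\zeta^t(s,w,z)$. An *equilibrium* is a real mode with rate $1$.

Quadratic summands impose relations $y_j=q_jz_j$. If all $q_j\neq-1$, these turn (2) into

$$s_{t+1}=A(q)s_t,\qquad A(q)=A+B(I+\operatorname{diag}q-D)^{-1}C .$$

By (4), every eigenvector of $A(q)$ gives a mode with $z\ne0$ and $w\ne0$. We call a matrix *stable* if its spectral radius is less than $1$.

We first translate consistency into linear algebra (proof in Appendix A).

**Proposition 1** *There are $b\in\mathbb R^n$ with $\sum_{\kappa(j)=k}b_j=\alpha_k$, and a matrix function $R(\zeta)$ that is analytic near $1$ and real at $1$, with the following property. For $\zeta$ near $1$, a pair $(z,y)$ comes from a mode with rate $\zeta$ iff, for some $x$,*

$$z=\mathbf 1x-R(\zeta)y,\qquad(\zeta-1)x=-\eta\,b^\top y. \tag{6}$$

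*Moreover, $1$ is a simple eigenvalue of $A(0)$, and the other eigenvalues lie in the open unit disc. For small $q\in\mathbb C^n$ this eigenvalue continues analytically as*

$$\zeta(q)=1-\eta\,b^\top q+O(\|q\|^2). \tag{7}$$

Repeated calls are an obstacle to building counterexamples, because one function must answer all of them. However, calls that take place far apart can be answered independently. We therefore separate the calls as much as the method permits.

**Definition 4 (Blocks)** *Consider a partition of the calls in which each part has a single label. It is* separated *if there are numbers $F_c$ and an equilibrium, in some dimension, whose queries and outputs are constant on each part and satisfy*

$$F_c+\tfrac12\|z_c-w_c\|^2<F_d+\tfrac12\|z_d-w_c\|^2 \tag{8}$$

*for all distinct parts $c,d$ with the same label. The parts of the finest separated partition are the* blocks.

This partition exists. The partition by labels is separated, since (8) is then vacuous. The common refinement of two separated partitions is also separated: take the direct sum of the equilibria and add the numbers $F_c$.

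Let $n_c$ be the number of calls in block $c$, and put $a_c=\sum_{j\in c}b_j$. We identify block-constant vectors with vectors indexed by blocks. The next result says that different blocks behave like different functions, while calls within a block stay together (proof in Appendix B).

**Proposition 2**

*i). Consider a bounded trajectory. Suppose that each block $c$ has a compact semi-algebraic set $S_c$ and a continuous semi-algebraic function $G_c$ on it, such that $z_{t,j}$ is the unique minimizer of $G_c+\frac12\|\cdot-w_{t,j}\|^2$ on $S_c$ for all $t$ and $j\in c$. Then $w_t$ converges.*

*ii). A scalar equilibrium with $y_j=q_cz_j+l_c$ for $j\in c$, where $q_c>-1$ and $l_c\in\mathbb R$, is block-constant.*

*iii). Every nondegenerate fixed point is block-constant.*

Item i) is the only place where convergence is used. Its proof needs only coercive semi-algebraic problems, and runs along which all proximal maps are single-valued. So the necessary conditions below do not depend on how ties are broken.

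From now on $q$ is block-constant. The following monotonicity holds (proof in Appendix C).

**Proposition 3** *Let $q_c>-1$ for all $c$.*

*i). The only possible eigenvalue of $A(q)$ on the unit circle is $1$.*

*ii). If $A(q)$ is stable and $q'\ge q$ entrywise, then $A(q')$ is stable.*

*iii). Suppose that $A(q)$ is stable and that its characteristic polynomial is not constant as $q_c$ alone varies. Then lowering $q_c$ to some value in $(-1,q_c)$ produces the eigenvalue $1$.*

By (7), $A(\varepsilon\mathbf 1)$ is stable for small $\varepsilon>0$. Hence $A(q)$ is stable for every $q>0$, and (7) forces $a_c\ge0$ for all $c$. Call a block *active* if $a_c>0$ and *passive* otherwise, and let $\mathcal A$ be the set of active blocks. The same reasoning gives

$$A(q)\text{ is stable whenever $q$ is positive on active blocks and zero on passive ones.} \tag{9}$$

Let $y$ be block-constant with $a^\top y=0$. By (6) and Proposition 2 ii), $R(1)y$ is block-constant. Choose a square matrix $\hat R$, indexed by blocks, such that $\hat Ry=R(1)y$ for all these $y$.

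Any asymmetry in $\hat R$ can be converted into a perpetual rotation, using quadratics whose Hessians do not commute. This gives the key result (proof in Appendix D).

**Proposition 4** *The form $\beta(u,v)=\sum_ca_cu_c(\hat Rv)_c$ is symmetric on $\{u:a^\top u=0\}$.*

Symmetry and stability together produce the coupling (proofs in Appendices E and F).

**Proposition 5** *There is a coupling $W$ on $\mathcal A$, with weights $a_c$, such that every block-constant equilibrium satisfies $w=Wz$ on $\mathcal A$. Conversely, any values of $z$ on the active blocks and of $y$ on the passive blocks extend linearly to a block-constant equilibrium.*

**Proposition 6** *If the method is parallel, then $W\succeq0$.*

Finally, a method that moves too fast can be made to circulate forever through a finite set. The threshold comes from the isoperimetric inequality (proof in Appendix G).

**Proposition 7** $\ h\sum_{c\in\mathcal A}a_c/n_c\le2\mu$.

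## 4 Theoretical Justification of Averaging

We can now state the classification (proof in Appendix H).

**Theorem 1** *Let a splitting method be convergent and consistent with step $h$. Then there is a coupling $W$ on its active blocks such that:*

*i). Every nondegenerate fixed point is block-constant, and its active outputs solve (5). In particular, they form a critical point of $\Psi_W$.*

*ii). Every solution of (5) extends to a fixed point, provided that all blocks are active or all summands are convex.*

*iii). If the method is parallel, then $W\succeq0$.*

*iv). The step satisfies $h\sum_{c\in\mathcal A}a_c/n_c\le2\mu$.*

For a frugal method, the blocks are the $K$ calls and $a=\alpha$. The outputs at its fixed points are then exactly the solutions of (5), and $h\le2\mu$.

The conditions on $W$ are essentially sufficient as well (proof in Appendix I).

**Theorem 2** *Let $W$ be a coupling with $W\succeq0$ or with all $W_{cc}>0$, and let $0<h<2\mu$. For a suitable $\lambda$, Algorithm 1 is convergent and consistent with step $h$. The outputs at its fixed points are exactly the solutions of (5). Along a bounded run, every cluster point of $z_t$ solves (5).*

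The averaging iteration of [1] has $h=\mu$, and its surrogate is within $\frac h2\sum_k\alpha_kM_k^2$ of $\bar f$ [1, Proposition 6]. We next show that an error of this order is unavoidable, and we find the best constant. Speed is measured per pass over the summands (proof in Appendix J).

**Theorem 3** *Let a consistent convergent method call each summand at most $\nu$ times per iteration. Let $W$ be its coupling, and put $\gamma=1-\sum_k\alpha_k^2$.*

*i). For some problem with linear summands,*

$$\bar f-\Phi_W\ \ge\ \frac\gamma4\cdot\frac h\nu\sum_k\alpha_kM_k^2\ >\ 0. \tag{10}$$

*ii). If the method is parallel, then $\Phi_W\le\Phi_{\rm PA}\le\bar f$ for every admissible problem. Moreover, (10) holds with $1$ in place of $\gamma$.*

*iii). If the method is frugal, there are two convex problems on $\mathbb R$ with the same constants $M_k>0$ and a common fixed point, such that every $x\in\mathbb R$ satisfies*

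$$\bar f(x)-\min\bar f\ \ge\ \frac{\gamma h}{16}\sum_k\alpha_kM_k^2$$

*for at least one of them.*

*The constant in ii) is best possible. So is the constant in i) when the weights are equal.*

By item iii), the bias of a frugal method cannot be removed by any rule, linear or not, for reading an answer off its final state.

## 5 Applications

### 5.1 Exact methods

Call a method *exact* if, on every convex admissible problem on $\mathbb R$ that has a minimizer, the outputs of every run converge to a common minimizer. Douglas–Rachford splitting and the methods of [9, 10] have this property in their usual parameter ranges (proof of the corollary in Appendix K).

**Corollary 1** *No splitting method is both exact and convergent.*

Thus the failure of Douglas–Rachford in [7] is shared by all exact methods. Damping, extra memory and inner loops cannot cure it while preserving exactness.

### 5.2 Other inexact methods

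The theorem also rules out three natural alternatives to averaging. Each is consistent.

*Cyclic proximal steps.* For equal weights, take $w_1=s$, $w_j=z_{j-1}$ and $s^+=s+\lambda(z_K-s)$. The equilibria satisfy $w=Wz$ with $W$ a cyclic shift, which is not self-adjoint when $K\ge3$. The method is then not convergent, however small $\lambda>0$ is.

*Two local steps.* Consider $s^+\in\sum_k\alpha_k\mathsf P^\mu_{f_k}(\mathsf P^\mu_{f_k}(s))$. A linear problem with $\alpha^\top g=0$ and all $g_k\ne0$ shows that the blocks are single calls. The equilibria satisfy $w=W_0z$ for an irreducible stochastic matrix $W_0$. By (6), $b^\top W_0=b^\top$, so all calls are active and a coupling would have to equal $W_0$. The first call to $f_1$ uses the second output of $f_2$, but not conversely. So $W_0$ is not self-adjoint, and the method is not convergent for any $K\ge2$.

*Momentum.* Averaging followed by extrapolation with a constant coefficient $\beta\in(0,1)$ has $h=\mu/(1-\beta)$. It is therefore not convergent when $\beta>1/2$.

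## 6 Conclusions

Within linear methods with a fixed proximal parameter, convergence on all nonconvex problems forces a generalized proximal average, with a bias proportional to the speed. The ordinary proximal average is the best parallel choice and, for many equally weighted summands, nearly the best overall.

We have not decided which couplings with some $W_{cc}=0$ are attained, and we have not described the degenerate fixed points of non-frugal methods. Line searches, randomization, and methods that vary the proximal parameter of a summand lie outside Definition 1. A convergent method that beats (10) needs some ingredient outside that definition.

# Supplement

## A Proof of Proposition 1

Put $N=(I-D)^{-1}$ and $A_0=A(0)=A+BNC$. Then (2) reads

$$z_t=N(Cs_t-y_t),\qquad s_{t+1}=A_0s_t-BNy_t .$$

Since $A_0=A$ on $\ker C$, condition (4) also holds for the pair $(A_0,NC)$. Thus finitely many of the vectors $NCA_0^ts$ determine $s$ linearly.

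For $g=0$ we have $z_t=NCA_0^ts_0$, so consistency gives $A_0^t(A_0-I)\to0$. By the Jordan form, $A_0^t$ converges geometrically to a projection $\Pi$ onto $\ker(A_0-I)$. The map $NC$ is injective on the range of $\Pi$, and by consistency it sends that range into $\mathbb R\mathbf 1$. Hence $\operatorname{rank}\Pi\le1$.

For linear summands, $y_j=\mu g_{\kappa(j)}$ is constant in time, and

$$z_{t+1}-z_t=NCA_0^t\big((A_0-I)s_0-BNy\big)\to-NC\Pi BNy. \tag{11}$$

Write $NC\Pi BN=\eta\mathbf 1b^\top$. Consistency gives $\sum_{\kappa(j)=k}b_j=\alpha_k$. In particular, $\Pi$ has rank one.

A mode satisfies $(\zeta I-A_0)s=-BNy$. Define $x$ by $NC\Pi s=\mathbf 1x$. The component of the mode equation in the range of $\Pi$ is equivalent to $(\zeta-1)x=-\eta b^\top y$. For $\zeta$ near $1$, the other component determines $(I-\Pi)s$ uniquely. This gives (6), with

$$R(\zeta)=N+NC(\zeta I-A_0+\Pi)^{-1}(I-\Pi)BN .$$

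A simple eigenvalue depends analytically on the matrix. Substituting $y_j=q_jz_j$ in (6) gives $z=(\mathbf 1+O(\|q\|))x$, and (7) follows. ■

## B Proof of Proposition 2

Let $(s^0,w^0,z^0)$ and $F_c$ witness (8) for the blocks. Distinct blocks with the same label have distinct $z^0_c$, since otherwise (8) would give both $F_c<F_d$ and $F_d<F_c$.

i). For $\tau>0$, form the direct sum of $\tau(s^0,w^0,z^0)$ and the given trajectory. For a label $k$, define

$$S=\bigcup_{\kappa(c)=k}\{\tau z_c^0\}\times S_c,\qquad G(\tau z_c^0,v)=\tau^2F_c+G_c(v).$$

The gaps in (8) are multiplied by $\tau^2$, while all other terms are bounded uniformly in $t$. So, for large $\tau$, each lifted output with label $k$ is the unique minimizer on $S$ of $G+\frac12\|\cdot-w\|^2$, where $w$ is its lifted query.

Let $M$ exceed all distances between $S$ and these queries, and put

$$f_k(x)=\mu^{-1}\min_{v\in S}\big(G(v)+M\|x-v\|\big).$$

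This function is Lipschitz, coercive and semi-algebraic. If $\|v-w\|\le M$, then $x=v$ is the unique minimizer of $M\|x-v\|+\frac12\|x-w\|^2$. Hence, at every lifted query $w$ with label $k$,

$$\mathsf P^\mu_{f_k}(w)=\operatorname{argmin}_{v\in S}\ G(v)+\tfrac12\|v-w\|^2 .$$

The lifted trajectory is therefore a bounded run on an admissible problem, and its queries converge.

ii). Put $G_c(v)=\frac12q_cv^2+l_cv$. Since $q_c>-1$, each $z_j$ with $j\in c$ uniquely minimizes $G_c+\frac12(\cdot-w_j)^2$. Split every block according to the value of $z_j$, which also determines $w_j$. For large $\tau$, the lifted equilibrium and the numbers $\tau^2F_c+G_c(z_j)$ show that the new partition is separated. It cannot be strictly finer than the partition into blocks.

iii). Group the calls by their label and the pair $(w_j,z_j)$. Nondegeneracy gives (8) with $F_c=\mu f_{\kappa(c)}(z_c)$. So this partition is separated, and the blocks refine it. ■

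## C Proof of Proposition 3

An eigenvalue $\zeta\ne1$ with $|\zeta|=1$ gives a bounded trajectory in $\mathbb C=\mathbb R^2$ whose queries $\zeta^tw$ do not converge. This contradicts Proposition 2 i), applied with $G_c(v)=\frac12q_c|v|^2$ on a large disc. Item i) follows.

The definition of $\hat R$ used only Propositions 1 and 2. By those propositions, $A(q)$ has the eigenvalue $1$ iff the square linear system

$$z=\mathbf 1x-\hat R\operatorname{diag}(q)z,\qquad a^\top\operatorname{diag}(q)z=0$$

has a nonzero solution $(z,x)$, with $z$ indexed by blocks. Let $\Delta(q)$ be its determinant. The variable $q_c$ occurs in only one column, so $\Delta$ is affine in $q_c$.

Suppose $A(q)$ is stable, so that $\Delta(q)\ne0$, and vary $q_c$ alone. Since $D$ is strictly triangular, the entries of $A(q)$ are polynomials in the numbers $\theta_d=1/(1+q_d)$.

If the characteristic polynomial stays constant, stability persists. Otherwise one of its coefficients is unbounded as $q_c\downarrow-1$, and so is the spectral radius. The spectral radius therefore equals $1$ at some smaller value of $q_c$. By i), $\Delta$ vanishes there, which proves iii).

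This is the only zero of $\Delta$ on the line. Hence the spectral radius cannot reach $1$ when $q_c$ increases. Increasing one coordinate at a time proves ii). ■

## D Proof of Proposition 4

Suppose that $a^\top u=a^\top v=0$ and $\tau:=\beta(u,v)-\beta(v,u)\ne0$. Put $\rho_0=\beta(u,u)+\beta(v,v)$ and

$$X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=XY=-YX .$$

Then $X^2=Y^2=I$ and $J^2=-I$. In dimension $p=2$, we look for a mode with rate $\zeta=1+\eta\varepsilon^2\xi$ and with $y_j=Q_jz_j$, where

$$Q_j=\varepsilon(u_cX+v_cY)+\rho\varepsilon^2I\qquad(j\in c).$$

For small real $\varepsilon$, the first equation in (6) determines $z$ from $x\in\mathbb C^2$. It gives

$$\begin{aligned}b^\top y&=\Big(\sum_jb_jQ_j-\sum_{j,l}b_jR(1)_{jl}Q_jQ_l+O(\varepsilon^3)\Big)x\\&=\varepsilon^2\big((\rho-\rho_0)I-\tau J+O(\varepsilon)\big)x .\end{aligned}$$

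The second equation in (6) thus has a solution $x\ne0$ iff

$$(\xi+\rho-\rho_0)^2+\tau^2+O(\varepsilon)=0,$$

where the left side is analytic in $(\xi,\rho,\varepsilon)$. At $\varepsilon=0$ it has the simple root $\rho_0-\rho+i\tau$. This root continues to a smooth function $\xi(\rho,\varepsilon)$ near $(\rho_0,0)$.

The condition $|\zeta|=1$ reads $2\operatorname{Re}\xi+\eta\varepsilon^2|\xi|^2=0$. Its left side vanishes at $(\rho_0,0)$ and has $\rho$-derivative $-2$ there. By the implicit function theorem, the condition holds for some real $\rho$ near $\rho_0$ whenever $\varepsilon>0$ is small.

We obtain a mode with $w\ne0$ and a nonreal rate on the unit circle. Its real part is a bounded trajectory whose queries do not converge. The matrices $Q_j$ are real, symmetric and block-constant, and $I+Q_j\succ0$. Taking $G_c(x)=\frac12x^\top Q_jx$ for $j\in c$, on a large disc, contradicts Proposition 2 i). ■

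## E Proof of Proposition 5

*Passive blocks.* If $d$ is passive, its coordinate vector $e_d$ satisfies $a^\top e_d=0$ and $\beta(e_d,\cdot)=0$. By symmetry, $\beta(u,e_d)=0$ whenever $a^\top u=0$. Hence $\hat Re_d$ is constant on $\mathcal A$.

Let $H=\{y\in\mathbb R^{\mathcal A}:a^\top y=0\}$. Define $\bar R:H\to H$ by extending $y$ by zero, applying $\hat R$, restricting to $\mathcal A$, and subtracting the $a$-weighted mean. By Proposition 4, $\bar R$ is self-adjoint. By (6), the active part of a block-constant equilibrium satisfies

$$y\in H,\qquad z-\mathbf 1a^\top z=-\bar Ry. \tag{12}$$

Conversely, a solution of (12) and arbitrary passive values of $y$ extend linearly to such an equilibrium. Indeed, the passive values shift all active outputs equally, and the choice of $x$ in (6) compensates for this.

*Positivity.* Suppose $\bar Ry=-\lambda y$ with $\lambda>0$ and $y\ne0$. Then $z=\lambda y$ solves (12). So $A(q)$ has the eigenvalue $1$ when $q=1/\lambda$ on $\mathcal A$ and $q=0$ elsewhere. This contradicts (9), and hence $\bar R\succeq0$.

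*Invertibility and the diagonal.* Fix $c\in\mathcal A$. Set $q_d=\Lambda$ on the other active blocks and $q_d=0$ on the passive ones. The characteristic polynomial of $A(q)$ has coefficients polynomial in $1/(1+q_c)$ and $1/(1+\Lambda)$. At $\Lambda=0$ it depends on $q_c$, by (7) and $a_c>0$. It therefore depends on $q_c$ for all but finitely many $\Lambda$.

For large $\Lambda$, apply (9) and Proposition 3 iii). They give some $q_c>-1$ and a solution of (12) with

$$y_c=q_cz_c,\qquad y_d=\Lambda z_d\quad(d\in\mathcal A\setminus\{c\}).$$

Here $z\ne0$ on $\mathcal A$. Otherwise $y$ would vanish on all blocks, and (6) would make all outputs zero.

Since $\langle y,z\rangle_a=-\langle y,\bar Ry\rangle_a\le0$, we get

$$\Lambda\sum_{d\ne c}a_dz_d^2\le a_cz_c^2 .$$

We may thus normalize $z_c=1$, and then $z\to e_c$ as $\Lambda\to\infty$.

If $v\in\ker\bar R$, then (12) gives $\langle v,z\rangle_a=0$, and in the limit $v_c=0$. Since $c$ was arbitrary, $\bar R\succ0$.

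Define $L=\bar R^{-1}$ on $H$, and $L\mathbf 1=0$. Then (12) is equivalent to $y=-Lz$. For the solutions above, $(Lz)_c=-q_c<1$, so in the limit $L_{cc}\le1$. Hence $W=I-L$ is a coupling, and $w=z+y=Wz$. In dimension $p$, the statements about equilibria apply coordinatewise. ■

## F Proof of Proposition 6

Let $B_1$ and $C_1$ be the columns of $B$ and the rows of $C$ for calls in active blocks. Let $B_0$ and $C_0$ be those for the other calls. For real $\theta$ put

$$T_\theta=A+B_0C_0+\theta B_1C_1 .$$

Since $D=0$, for $\theta>0$ this is $A(q)$ with $q=1/\theta-1$ on $\mathcal A$ and $q=0$ elsewhere. By (9), $T_{1/2}$ is stable. With $\Gamma(\zeta)=C_1(\zeta I-T_{1/2})^{-1}B_1$, we have

$$\det(\zeta I-T_{1/2+x})=\det(\zeta I-T_{1/2})\,\det(I-x\Gamma(\zeta)). \tag{13}$$

By Proposition 3 i), $\Gamma(e^{i\omega})$ has no positive real eigenvalue for $0<\omega<2\pi$.

Let $r$ count the nonzero eigenvalues of $\Gamma(1)$, and $r_+$ its positive real ones, with algebraic multiplicity. For large $x>0$, the matrix $T_{1/2+x}$ has no eigenvalue on the unit circle. Let $e$ count its eigenvalues outside the circle. By the argument principle, the argument of $\det(I-x\Gamma(e^{i\omega}))$ changes by $-2\pi e$ over $[0,2\pi]$.

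The eigenvalues of a continuous matrix function on an interval can be chosen as continuous functions [20, Chapter II, §5]. Choose such functions $\lambda_l(\omega)$ for $\Gamma(e^{i\omega})$. Each factor $1-x\lambda_l(\omega)$ avoids $(-\infty,0]$ on the open interval. The total change of argument is therefore the difference between the sums of the limiting principal arguments at the two ends.

An eigenvalue of $\Gamma(1)$ that is not positive real contributes equally at both ends. A positive one contributes $\pm\pi$ at each end. It follows that $e\le r_+$.

All eigenvalues of $T_{1/2+x}$ are $O(x)$, and at most $r_+$ of them lie outside the unit circle. So $\det(I-T_{1/2+x})=O(x^{r_+})$. By (13), this polynomial has degree $r$ in $x$. Hence $r=r_+$, and (13) shows that $I-T_\theta$ is invertible for all $\theta<1/2$.

Finally, suppose $Wz=\lambda z$ with $\lambda<0$ and $z\ne0$. Proposition 5 gives an equilibrium with $z=w/\lambda$ on active calls and $z=w$ on the others. Its state is a nonzero fixed vector of $T_{1/\lambda}$, a contradiction. ■

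## G Proof of Proposition 7

Put $\sigma=\sum_ca_c/n_c$, and suppose that $\eta\sigma>2$. Take complex values $q_c=\xi/n_c$. By (7), the eigenvalue near $1$ is $1-\eta\sigma\xi+O(\xi^2)$. By the inverse function theorem, for every large integer $N$ it equals $e^{2\pi i/N}$ at some

$$\xi=-\frac{2\pi i}{\eta\sigma N}+O(N^{-2}).$$

The corresponding mode is an $N$-periodic trajectory in $\mathbb C=\mathbb R^2$ with nonconstant queries.

Let $S_c$ be the set of all outputs of block $c$, so that $|S_c|\le Nn_c$. The query belonging to an output $v\in S_c$ is $(1+q_c)v$. To contradict Proposition 2 i), it suffices to find $G_c:S_c\to\mathbb R$ with

$$G_c(v)-G_c(v')<\ell(v,v'):=\tfrac12|v'-v|^2-\langle q_cv,v'-v\rangle\qquad(v\ne v'). \tag{14}$$

Such a function exists if every simple cycle in $S_c$ has positive total $\ell$-length. Indeed, after all edge lengths are decreased by a small constant, there is still no negative cycle. Shortest-path distances to a fixed vertex then satisfy (14).

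Consider a simple cycle $v_1,\dots,v_m,v_{m+1}=v_1$. Let $\mathcal E=\sum_l|v_{l+1}-v_l|^2$, and let $\mathcal S$ be the signed area of this closed polygon. We have

$$\sum_l\langle v_l,v_{l+1}-v_l\rangle=-\tfrac12\mathcal E,\qquad\sum_l\langle iv_l,v_{l+1}-v_l\rangle=2\mathcal S .$$

The isoperimetric inequality $4\pi|\mathcal S|\le(\text{length})^2$ holds for the signed area of any closed piecewise smooth plane curve [21]. With the Cauchy–Schwarz inequality, it gives $4\pi|\mathcal S|\le Nn_c\,\mathcal E$. Therefore

$$\sum_l\ell(v_l,v_{l+1})=\tfrac12(1+\operatorname{Re}q_c)\,\mathcal E-2(\operatorname{Im}q_c)\,\mathcal S\ \ge\ \Big(\frac12-\frac1{\eta\sigma}-O(1/N)\Big)\mathcal E .$$

The error term does not depend on the cycle. So all cycles have positive length for large $N$, which is the required contradiction. ■

## H Proof of Theorem 1

Item i) follows from Propositions 2 iii) and 5. Items iii) and iv) are Propositions 6 and 7.

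For ii), let $z$ solve (5). By Proposition 5, every choice $y'$ of the passive values of $y$ gives an equilibrium with active outputs $z$. It satisfies (3) on the active calls, so we are done if there are no passive blocks.

Otherwise, the passive queries $w'$ are affine functions of $y'$. For convex summands, the map

$$y'\mapsto\big(w'_d-\mathsf P^\mu_{f_{\kappa(d)}}(w'_d)\big)_d$$

is continuous, and its $d$-th component has norm at most $\mu M_{\kappa(d)}$. By Brouwer's theorem it has a fixed point. For that $y'$, (3) holds on the passive calls too. ■

## I Proof of Theorem 2

Algorithm 1 has the form (2) with state $(u_t,z_{t-1})$. Its matrix $A$ is stable, and its equilibria satisfy $u=z$ and $w=Wz$. Factoring out invisible state directions changes neither the queries and outputs of runs nor, by stability, those of equilibria. This proves the claim about fixed points.

*Descent.* Put

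$$V(z,u)=\Psi_W(z)+\tfrac1{2\mu}\langle z-u,E(z-u)\rangle_a,$$

and let $V_t=V(z_t,u_t)$ and $\delta_t^2=\langle z_t-u_t,E(z_t-u_t)\rangle_a$.

The matrix $W-E$ is self-adjoint and has zero diagonal. So, as a function of $z_c$ alone and up to a constant, $V$ equals

$$a_c\Big(f_{\kappa(c)}(z_c)+\tfrac1{2\mu}\big\|z_c-(Eu+(W-E)z)_c\big\|^2\Big).$$

Each call thus minimizes $V$ in one component. Since $z_t-u_{t+1}=(1-\lambda)(z_t-u_t)$, we obtain

$$V_{t+1}\le V(z_t,u_{t+1})=V_t-\tfrac{\lambda(2-\lambda)}{2\mu}\delta_t^2. \tag{15}$$

By Fermat's rule, $V$ has the subgradient

$$\mu^{-1}\big(W_+(z_{t-1}-z_t),\ E(u_t-z_t)\big)$$

at $(z_t,u_t)$, in the weighted inner product. In the parallel case $W_+=0$. In the other case $E\succ0$, and

$$z_t-z_{t-1}=(z_t-u_t)-(1-\lambda)(z_{t-1}-u_{t-1}).$$

In both cases, for a constant $c_1$,

$$\operatorname{dist}\big(0,\partial V(z_t,u_t)\big)\le c_1(\delta_t+\delta_{t-1}). \tag{16}$$

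*Convergence.* If the queries are bounded, so are $z_t$ and $u_t$. Then $V_t\downarrow V_*$, and $V=V_*$ on the compact cluster set of $(z_t,u_t)$. If $V_t=V_*$ for some $t$, then $\delta_t$ vanishes from that time on.

Otherwise we use the uniform Kurdyka–Łojasiewicz inequality for continuous definable functions ([19] and [18, Lemma 6]). It gives a concave increasing $\varphi\ge0$ such that

$$\varphi'(V-V_*)\operatorname{dist}(0,\partial V)\ge1$$

at all points near the cluster set where $V>V_*$. Put $\varphi_t=\varphi(V_t-V_*)$. By concavity, (15) and (16), for large $t$,

$$\delta_t^2\le c_2(\delta_t+\delta_{t-1})(\varphi_t-\varphi_{t+1}).$$

Hence $\delta_t\le\frac14(\delta_t+\delta_{t-1})+c_2(\varphi_t-\varphi_{t+1})$, and summing gives $\sum_t\delta_t<\infty$.

It follows that $Eu_t$ converges, and in the nonparallel case so does $z_t$. Thus $w_t$ converges. Moreover,

$$w_t-Wz_t=E(u_t-z_t)+W_+(z_{t-1}-z_t), \tag{17}$$

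and the right side tends to zero. Proximal maps have closed graphs, so every cluster point of $z_t$ solves (5).

*Consistency.* If all $f_k=0$, then $V$ is a positive semidefinite quadratic form, so $\|\nabla V\|^2\ge c_3V$ everywhere for some $c_3>0$. The preceding argument then applies to every run, with $0$ in place of $V_*$ and $\varphi$ a multiple of the square root. Hence $z_t=w_t$ converges to a solution of $z=Wz$, which is a multiple of $\mathbf 1$.

For linear summands, the increments of a run form a run of the zero problem. So $z_{t+1}-z_t\to x\mathbf 1$ for some $x$. Since $|1-\lambda|<1$, also

$$\lambda(z_t-u_t)=u_{t+1}-u_t\to x\mathbf 1 .$$

Put $e=\langle\mathbf 1,E\mathbf 1\rangle_a>0$. Self-adjointness gives $\langle\mathbf 1,W_+\mathbf 1\rangle_a=(1-e)/2$ and $\langle\mathbf 1,Wz\rangle_a=\langle\mathbf 1,z\rangle_a$. Pairing the identity (17) with $\mathbf 1$ and passing to the limit yields

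$$\mu\sum_k\alpha_kg_k=-x\Big(\frac e\lambda+\frac{1-e}2\Big).$$

Thus the method is consistent, with $\mu/h=\frac12+e\big(\frac1\lambda-\frac12\big)$. As $\lambda$ ranges over $(0,2)$, the step $h$ ranges over $(0,2\mu)$. ■

## J Proof of Theorem 3

Let $L=I-W$, and let $L^{-1}$ denote its inverse on $H=\{y:a^\top y=0\}$.

i). Let $\mathbf 1_k$ be the indicator of the active blocks with label $k$, and put $u^k=\mathbf 1_k-\alpha_k\mathbf 1\in H$. Then

$$\sum_k\|u^k\|_a^2=\sum_k\alpha_k(1-\alpha_k)=\gamma .$$

We have $L\succeq0$, $L\mathbf 1=0$ and $\langle e_c,Le_c\rangle_a\le a_c$. The triangle and Cauchy–Schwarz inequalities give

$$\langle u^k,Lu^k\rangle_a\le\Big(\sum_{\kappa(c)=k}\sqrt{a_c}\Big)^2\le\nu\sum_{\kappa(c)=k}\frac{a_c}{n_c}.$$

By Proposition 7, the sum of these quantities over $k$ is at most $2\mu\nu/h$. So some $u=u^k$ satisfies $\langle u,Lu\rangle_a\le\frac{2\mu\nu}{\gamma h}\|u\|_a^2$. Hence

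$$\frac\mu2\langle u,L^{-1}u\rangle_a\ \ge\ \frac\mu2\cdot\frac{\|u\|_a^4}{\langle u,Lu\rangle_a}\ \ge\ \frac{\gamma h}{4\nu}\|u\|_a^2. \tag{18}$$

Write $u_c=g_{\kappa(c)}$, and take $f_l(x)=g_lx$ with $M_l=|g_l|$. Then $\bar f=0$ and $\|u\|_a^2=\sum_l\alpha_lM_l^2$. Minimizing the quadratic $\Psi_W$ gives $\Phi_W=-\frac\mu2\langle u,L^{-1}u\rangle_a$. This proves (10).

ii). Since $W\succeq0$, we have $L\preceq I-\mathbf 1a^\top$. Restricting the minimum in $\Phi_W$ to tuples for which $z_c$ depends only on $\kappa(c)$ gives $\Phi_W\le\Phi_{\rm PA}$. Also $\langle u,L^{-1}u\rangle_a\ge\|u\|_a^2$, and Proposition 7 gives $h\le2\mu\nu$. Together these give (10) with $1$ in place of $\gamma$.

iii). Now $u=g$. Take the equilibrium with $y=\mu g$ and $z=-\mu L^{-1}g$, and define

$$f_l^\pm(x)=g_lx+|g_l|\max\{\pm(x-z_l),0\}.$$

These functions are convex and $M_l$-Lipschitz with $M_l=2|g_l|$. Since $g_l\in\partial f_l^\pm(z_l)$, the equilibrium is a fixed point for both problems. Both objectives have minimum $0$. For every $x$,

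$$\bar f^+(x)+\bar f^-(x)=\sum_l\alpha_l|g_l||x-z_l|\ \ge\ \sum_l\alpha_lg_l(x-z_l)=\mu\langle g,L^{-1}g\rangle_a .$$

The claim follows from (18).

*Sharpness.* Take one index per summand and $W=I-\theta(I-\mathbf 1\alpha^\top)$ with $\theta>0$. For every admissible problem,

$$\bar f-\Phi_W\le\sum_k\alpha_k\sup_{r\ge0}\Big(M_kr-\frac{\theta r^2}{2\mu}\Big)=\frac\mu{2\theta}\sum_k\alpha_kM_k^2 .$$

Theorem 2 realizes $\theta=1$ by a parallel frugal method. For equal weights, it realizes every $\theta<K/(K-1)=1/\gamma$ by a frugal method. In both cases $h$ can be arbitrarily close to $2\mu$, so the two constants cannot be improved. ■

## K Proof of Corollary 1

We first show that an exact method is consistent. On the zero problem its outputs converge to a common limit. The first part of Appendix A therefore applies. By (11), on linear problems the increments converge geometrically to $-\ell(g)\mathbf 1$, for a linear functional $\ell$.

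If $\alpha^\top g=0$, then $\bar f=0$, and exactness gives $\ell(g)=0$. Hence $\ell(g)=h\,\alpha^\top g$ for some real $h$.

Suppose $h\le0$. The outputs of a run with $g=\mathbf 1$ are then bounded below, say by $x_0+1$. The same sequence is a run for the summands $f_k(x)=|x-x_0|$, and its outputs do not converge to the minimizer $x_0$. This contradicts exactness, so $h>0$.

Now suppose that the method is also convergent. Choose $g\ne0$ with $\alpha^\top g=0$, and put $u_c=g_{\kappa(c)}$ on the active blocks. The nonconstant vector $z=-\mu L^{-1}u$ solves (5) for $f_k(x)=g_kx$. By Theorem 1 ii), it extends to a fixed point. The outputs of this constant run have no common limit, which contradicts exactness. ■
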